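# SECANT METHOD CONVERGES FROM POLYNOMIALLY LARGE DISCS, WITHOUT A CONDITION NUMBER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alpha theory guarantees convergence of Secant method on a disc of radius about $1/\gamma$, and this radius has no lower bound in terms of the degree. We remove the dependence on $\gamma$ for analytic functions of one complex variable. Every disc centered at a zero, with growth index at most $N$, contains a disc smaller only by a factor $N^C$ from which the unmodified Secant method converges to a zero, provided that the first step is suitably short. For polynomials of degree $d$ with all zeros in the unit disc, this gives a fixed set of $d^{O(1)}$ starting pairs, one of which finds a zero to accuracy $\epsilon$ in $O(d\log(d/\epsilon))$ steps. Multiple and clustered zeros are allowed. The limit zero is not prescribed, and the absolute constant $C$ is not computed.

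AMS subject classification: 65H04, 65H05, 30D45.
Key Words: Alpha theory, Secant method, universal starting set, normal family.

## 1. Introduction

The problem of this paper is the equation
$$f(z)=0,\tag{1}$$
where $f$ is an analytic function of one complex variable. Secant method replaces the derivative in Newton method by a divided difference:
$$x_{n+1}=S_f(x_{n-1},x_n)=x_n-\frac{f(x_n)}{f[x_{n-1},x_n]},\qquad f[x,y]=\frac{f(x)-f(y)}{x-y},\tag{2}$$
with $f[x,x]=f'(x)$. Arithmetic is exact throughout.

Alpha theory [2] measures the region of fast convergence around a simple zero $a$ by
$$\gamma(f,a)=\sup_{k\ge2}\left|\frac{f^{(k)}(a)}{k!\,f'(a)}\right|^{1/(k-1)}.$$
Yakoubsohn [16, 17] extended the theory to Secant maps, and Kim [11] argued that their guarantees should be close to those of Newton method. The discs in these theorems have radius of order $1/\gamma$. They shrink to points when zeros collide, already for quadratic polynomials.

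For Newton method on polynomials there are also guarantees that depend only on the degree $d$. Friedman [5] bounded the area of the basins from below, and Manning [13] showed how to be sure of finding one zero. Hubbard, Schleicher and Sutherland [9] found all zeros from $O(d\log^2d)$ universal starting points, and Schleicher [15] bounded the number of steps. These results use the conformal geometry of the immediate basins of a rational map of one variable.

Secant method is a map of two variables, and this geometry is not available. Bedford and Frigge [1] and Garijo and Jarque [6] found open sets of starting pairs on which it fails, and [6] raises the questions of how to choose starting pairs and how many steps are needed. The dynamics near infinity and near a simple zero are studied in [7] and [4]. We know of no earlier bound for Secant method that is polynomial in the degree and independent of conditioning.

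The aim of this paper is to prove such a bound. Write $D(a,r)$ for an open disc and $M(a,r)$ for the maximum of $|f|$ on its closure. At a zero $a$, define the *index*
$$\nu(a,r)=\log\frac{M(a,100r)}{M(a,r)}.\tag{3}$$
It is at least $\log100$, and it is nondecreasing in $r$ by the three circles theorem. For a polynomial of degree $d$ it is at most $d\log 100$.

Suppose that $\nu(a,\rho)\le N$ and that the first step is $x_1=x_0-b(x_0)f(x_0)$, with $b$ analytic and $|b|\le\rho/M(a,\rho)$. Theorem 4.6 gives a zero $\zeta\in D(a,\rho)$ and a disc of starting points $x_0$, of radius $N^{-C}\rho$, on which
$$|x_n-\zeta|\le \rho N^Ce^{-n/(CN)}.$$
Corollary 4.7 draws the consequence for polynomials. No damping, restart or safeguard is used.

The proof follows analytic families of orbits. Away from critical points they travel along the Newton paths $\arg f=\text{const}$ familiar from path lifting [10]. When a family meets a critical point, some orbit in it lands exactly on a zero, and a new family starts there. We show that this costs a polynomial factor, and that a bounded number of such landings reduces the index from $N$ to $O(\sqrt N)$.

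Section 2 contains the basic estimates. Section 3 treats the motion along Newton paths and the case of bounded index. Section 4 studies critical points and proves the main theorem. Section 5 discusses what remains open.

## 2. Basic Analysis

The letters $C,c$ denote positive constants that may change from line to line. Parameters $\varepsilon,\kappa,W,p,L,N_0$ will be fixed in this order, and constants may depend on those already fixed. In the end all of them are absolute.

Until Theorem 4.6, $f$ is a *generic polynomial*: its zeros and critical points are simple, and its critical values have distinct moduli. No estimate depends on its degree. A *component of level $v$* is a component of $\{|f|<e^v\}$. It is simply connected, and $f$ maps it properly onto $D(0,e^v)$.

The first lemma is a standard local estimate; compare [16].

**Lemma 2.1.** *If $f(a)=0$ and $x_0,x_1$ are within $1/(10\gamma)$ of $a$, where $\gamma=\gamma(f,a)$, then (2) is defined and*
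$$|x_{n+1}-a|\le2\gamma|x_n-a||x_{n-1}-a|\le|x_n-a|/5 .$$

*Proof.* We have $S_f(x,y)-a=(x-a)(y-a)f[x,y,a]/f[x,y]$. The Taylor series at $a$ gives $|f[x,y,a]/f'(a)|\le\gamma/0.81$ and $|f[x,y]/f'(a)-1|\le1/0.81-1$. ∎

The next lemma is a local form of the Markov inequality on continua.

**Lemma 2.2.** *Let $\nu(a,r)\le N$. Then $f$ has at most $N$ zeros in $D(a,r)$. If $|f|\le e^v$ on a continuum $K\subset\overline{D(a,r)}$ of diameter $\delta>0$, then*

*(a) $|f|\le Ce^v$ and $|f'|\le CN^2e^v/\delta$ within distance $\delta/N^2$ of $K$;*

*(b) $\delta\le Cr\,(e^v/M(a,r))^{c/N}$.*

*In particular, if a component of diameter $\delta$ lies in $D(a,r)$, its zeros are at distance at least $c\delta/N^2$ from its boundary.*

*Proof.* Normalize $a=0$, $r=1$, $M(0,1)=1$. Division by the Blaschke factors of $D(0,100)$ shows that there are at most $N$ zeros in $D(0,1)$ and at most $2N$ in $D(0,50)$.

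Write $f=P_0e^\phi$ on $D(0,50)$, with $P_0$ a monic polynomial whose zeros lie in that disc. The maximum principle on $D(0,100)$ gives $\operatorname{Re}\phi\le N$, while $\operatorname{Re}\phi\ge-CN$ at some point of the unit circle. By Harnack's inequality, $|\operatorname{Re}\phi|\le CN$ on $D(0,4)$. Truncating the Taylor series of $e^\phi$ gives a polynomial $P$ of degree at most $CN$ with $|f|/2\le|P|\le2|f|$ on $D(0,4)$.

Let $G$ be the Green function of the unbounded complementary component of $K$, extended by zero. The distortion theorem for the exterior Riemann map gives $\operatorname{dist}(z,K)\ge\delta\sinh^2(G(z)/2)$. The Bernstein–Walsh inequality [14] gives $|P|\le2e^{v+CNG}$. Apply it within distance $2\delta/N^2$ of $K$, together with Cauchy's estimate, to get (a). Apply it on the unit disc to get (b). ∎

**Lemma 2.3.** *If a component $\Omega$ has $m$ zeros, $f(a)=0$ and $D(a,200r)\subset\Omega$, then $\nu(a,r)\le Cm$.*

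*Proof.* Write $f=e^vB\circ\psi$, where $\psi$ is a Riemann map with $\psi(a)=0$ and $B$ is a Blaschke product of degree $m$. Let $R=\operatorname{dist}(a,\partial\Omega)$. By Koebe's theorem, $\psi(D(a,R/200))\supset D(0,c)$. Jensen's formula then gives $M(a,R/200)\ge e^vc^m$. Hence $\nu(a,r)\le\nu(a,R/200)\le Cm$. ∎

A function is *$p$-valent* if it takes each value at most $p$ times.

**Lemma 2.4.** *The $p$-valent analytic functions $u$ on $D(0,2)$ with $u(0)=0$ and $\max_{|t|\le1}|u|=1$ form a compact family. With constants depending on $p$, the derivative $u'$ is bounded by $C$ and has at most $C$ zeros in $D(0,1)$. Also $\max_{|t|\le1/100}|u|\ge c$, and $|u|>c$ on some circle $|t|=\sigma\in[1/4,1/2]$.*

*Proof.* Cartwright's theorem [8, Chapter 2] bounds a $p$-valent function on compact subsets in terms of its first $p+1$ Taylor coefficients. Limits in the family are nonconstant, so the assertions follow from the theorems of Montel and Hurwitz. ∎

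**Definition 2.5.** Let $x_0(t)$ and $b(t)$ be analytic on $D(0,2)$. Put $x_1=x_0-bf(x_0)$ and continue by (2). Let $a$ be a zero of $f$.

1. The family is a *fan* at $a$ of radius $r$ if $x_0$ is $p$-valent, $x_0(0)=a$, $r=\max_{|t|\le1}|x_0-a|$, and $|b|\le\varepsilon r/M(a,r)$ on $D(0,1)$. Its index is $\nu(a,r)$.
2. It is *final* at $a$, of radius $r$, if $10\gamma(f,a)r\le1$ and $|x_0-a|,|x_1-a|\le r$ on $D(0,1)$.
3. A fan or final family is *$(K,T)$-good*, where $K\ge1$, if there are a zero $\zeta$ and a disc of radius $1/K$ in $D(0,1)$ on which all $x_n$ are defined, lie in $D(a,2r)$, and satisfy $|x_n-\zeta|\le Kre^{-n/T}$.
4. A *move* from a fan, with loss $\Lambda\ge1$ and time scale $T$, consists of a time $n_1$ and a univalent map $\varphi:D(0,2)\to D(0,1)$ with $|\varphi'|\ge1/\Lambda$. The pair $(x_{n_1}\circ\varphi,x_{n_1+1}\circ\varphi)$ must be a fan or final family at a zero $a'$, of radius $r'\le\Lambda re^{-n_1/T}$, with $D(a',2r')\subset D(a,2r)$. On $\varphi(D(0,1))$ the iterates up to $x_{n_1+1}$ must be defined, and for $n\le n_1$ they must lie in $D(a,2r)$ and satisfy $|x_n-a'|\le\Lambda re^{-n/T}$.

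Final families are $(5,1)$-good by Lemma 2.1. Koebe's quarter theorem and the triangle inequality give, for a move with loss $\Lambda$ and time scale $T$,
$$\text{the new family is }(K,T)\text{-good}\ \Longrightarrow\ \text{the old fan is }(4\Lambda K,T)\text{-good}.\tag{4}$$

**Lemma 2.6.** *Let $x_0,b$ be analytic on $D(t_0,2\sigma)$, with $x_0$ $p$-valent and $x_0(t_0)=a$ a zero of $f$. Suppose that $R>0$, $\Lambda\ge1$, and*
$$|x_0-a|\le\Lambda R,\qquad |b|\le\Lambda R/M(a,R)\quad\text{on }D(t_0,\sigma).$$
*Put $\sigma'=\varepsilon\sigma/(400\Lambda^3)$. In the parameter $(t-t_0)/\sigma'$, the pair $(x_0,x_0-bf(x_0))$ is a fan or a final family at $a$, of radius at most $R/200$.*

*Proof.* Let $B=\Lambda R/M(a,R)$, and let $r$ be the maximum of $|x_0-a|$ for $|t-t_0|\le\sigma'$. Schwarz's lemma gives $r\le\varepsilon R/(400\Lambda^2)$. Cauchy's estimates give
$$BM(a,r)/r\le B|f'(a)|+2\Lambda r/R .$$
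If $B|f'(a)|\le\varepsilon/2$, we have a fan. Otherwise Cauchy's estimates give $\gamma(f,a)\le2\Lambda/(\varepsilon R)$. Both points are within $2\Lambda r$ of $a$, so the family is final with that radius. ∎

## 3. Convergence along Newton Paths

Let $z(w)$ be an analytic branch of $f(z(w))=e^w$. Then $z'=f/f'$, and horizontal lines are mapped to Newton paths. Put
$$\eta=\frac{z''}{z'}=\frac{d}{dz}\frac f{f'} .$$
Call $w$ *$(\theta,\theta')$-regular* if $z$ is analytic on $D(w,5)$ and satisfies $|\eta-1/m|\le\theta$ and $|\eta'|\le\theta'$ there, for some $m\ge2$. The model is $f=z^m$, for which $\eta=1/m$. Its linear rate of convergence is classical [3].

**Lemma 3.1.** *The following holds if $\varepsilon$ is small enough. Let $x_0=z(w_0)$ and $x_1=x_0-bf(x_0)$, with $|bf'(x_0)|\le2\varepsilon$. Then $x_n=z(w_n)$ for as long as the preceding $w_j$ are $(\theta_j,\theta_j')$-regular with $\theta_j\le\varepsilon$. With $h_n=w_{n-1}-w_n$:*

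*(a) $|h_1|\le4\varepsilon$, and for $n\ge2$ the number $h_n$ is within $0.01$ of $[0.31,1.39]$.*

*(b) $|\operatorname{Im}(w_n-w_k)|\le C(1+\theta_k+\dots+\theta_{n-1})$ for $k<n$.*

*(c) Suppose that $b$ is analytic in $w_0$, and that the assumptions on the first step hold on a disc of radius $1$ about $w_0$. If $\sum\theta_j'\le\varepsilon$, then $|dw_n/dw_0-1|\le0.01$.*

*Proof.* At a regular point $w$ put
$$Z(s)=\frac{z(w+s)-z(w)}{z'(w)}=\int_0^s\exp\Big(\int_0^\tau\eta(w+u)\,du\Big)d\tau .$$
The first step solves $Z(-h_1)=-bf'(x_0)$, so $|h_1|\le4\varepsilon$. For the later steps, $S_f(z(w+h),z(w))=z(w-H(w,h))$, where
$$Z(-H)=-\frac{Z(h)}{e^h-1}.\tag{5}$$
When $\eta=1/m$, the solution is
$$H_m(h)=m\log\frac{1-e^{-h}}{1-e^{-(1-1/m)h}}=m\int_{1-1/m}^1\frac{h\,du}{e^{uh}-1}.$$
The derivative of $x/(e^x-1)$ lies in $[-1/2,0)$ for $x\ge0$. Hence $-1/2\le H_m'<0$ on $[0,2]$. Moreover $H_m(0)\le2\log2$ and $H_m(2)\ge2/(e^2-1)$, so $H_m([0,2])\subset[0.31,1.39]$.

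Choose $\varepsilon_0\le0.01$ so that $|H_m'|\le0.6$ within $2\varepsilon_0$ of $[0,2]$, for all $m\ge2$. Let $U$ be the $\varepsilon_0$-neighborhood of $[0,2]$. At a regular point, $Z$ differs from its model by $O(\theta)$, and $\partial_wZ=O(\theta')$. The implicit function theorem applied to (5) gives, for $h\in U$ and small $\theta$,
$$|H-H_m|\le C\theta,\qquad|\partial_hH|\le2/3,\qquad|\partial_wH|\le C\theta' .$$
For small $\varepsilon$ the set $U$ is invariant, and (a) follows. Part (b) follows by summing $|\operatorname{Im}h_{n+1}|\le0.6|\operatorname{Im}h_n|+C\theta_n$.

For (c), Cauchy's estimate gives $|h_1'|\le4\varepsilon$, and
$$|h_{n+1}'|\le\tfrac23|h_n'|+C\theta_n'|w_n'|,\qquad w_n'=1-\sum_{j\le n}h_j'.$$
Induction yields $\sum|h_j'|\le C\varepsilon\le0.01$. ∎

We now treat bounded index. The proof uses the saddle of the Secant map at infinity, whose real form was found in [7].

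**Theorem 3.2.** *For each $p$ and $N_0$ there is $K$ such that every fan of index at most $N_0$ is $(K,K)$-good.*

*Proof.* We prove the following statement by induction on $m$.

> Let generic polynomials $f_k$ converge near $0$ to a function with a zero of finite order $m\ge1$ at $0$. Let $x_0^k\to u$ and $b_k\to b$ locally uniformly on a punctured disc about $t_0$, where $u,b$ are analytic at $t_0$, $u$ is nonconstant and $u(t_0)=0$. Then, along a subsequence, there are a fixed parameter disc, zeros $\zeta_k\to0$ and a constant $K$ such that the iterates on that disc are defined, lie in $D(0,1)$, and satisfy $|x_n^k-\zeta_k|\le Ke^{-n/K}$.

This suffices. A sequence of fans that are not $(k,k)$-good, normalized by $a=0$ and $r=M(a,r)=1$, has a subsequence satisfying these hypotheses, by Lemma 2.4 and Montel's theorem.

If $m=1$, then $\gamma(f_k,\zeta_k)$ is bounded and Lemma 2.1 applies. Let $m\ge2$. Translate so that one of the $m$ zeros tending to $0$ equals $0$, and let $r_k>0$ be the largest modulus of the others. Along a subsequence, constant multiples of $f_k(r_kz)$ converge to a monic polynomial $P$ of degree $m$. It vanishes at $0$ and at a point $a\ne0$.

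*Passage to the scale $r_k$.* For large $B$, on the annulus $Br_k<|z|<1/B$ we have
$$zf_k'/f_k=m+O(|z|+r_k/|z|),$$
and $|z(w)|$ is comparable to $e^{\operatorname{Re}w/m}$. The corresponding points $w$ are regular with $\theta,\theta'=O(|z|+r_k/|z|)$.

Fix a disc $\Delta$ of radius $10m$ far to the left in the $w$-plane. Since $u$ is a branched covering near $t_0$, the equation $x_0^k(t)=z(w)$ has analytic solutions $t_k(w)$ on the concentric disc of radius $10m+2$. They converge to a locally univalent function. Also $|b_kf_k'|\le2\varepsilon$ there, because $m\ge2$.

Use $w\in\Delta$ as parameter. Let $n_k$ be the first time that the central orbit has modulus at most $B'r_k$, with $B'$ large and fixed. The sums of $\theta_j$ and $\theta_j'$ are bounded by small geometric series, so Lemma 3.1 applies up to time $n_k$. In particular
$$|x_n^k|\le Ce^{-0.3n/m}\quad(n\le n_k),\qquad r_k\le Ce^{-0.3n_k/m}.\tag{6}$$

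Along a subsequence, $x^k_{n_k+j}/r_k\to Z_j$ on $\Delta$ for every $j\le0$. The $Z_j$ form a Secant orbit of $P$, and $Z_j\to\infty$ as $j\to-\infty$. Since $H_m$ is a contraction, the steps tend to its fixed point $h_*$ as $j\to-\infty$. Thus $Z_{j-1}/Z_j\to\lambda=e^{h_*/m}>1$, and the fixed point equation reads
$$\lambda^m=\lambda+1 .$$

In the coordinates $(1/x_n,x_{n-1}/x_n)$, the Secant map of $P$ is analytic at the fixed point $(0,\lambda)$. Its eigenvalues are $\lambda$ and $H_m'(h_*)\in[-1/2,0)$. Linearizing on the unstable manifold gives a function $X(s)=1/s+O(1)$ with
$$X(\lambda^2s)=S_P(X(s),X(\lambda s)).\tag{7}$$
This equation extends $X$ meromorphically to $\mathbb C$.

Our backward orbits lie on the unstable manifold, so $Z_j(w)=X(\lambda^js(w))$ for an analytic function $s(w)\ne0$. We use this formula to define $Z_j$ for $j>0$ also. Lemma 3.1(c) gives $|ms'/s+1|\le0.01$. Hence $\log s$ covers a disc of radius $9$, and $s(\Delta)$ meets every set $\lambda^{\mathbb Z}s_0$ with $s_0\ne0$.

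*Suppose that $X$ takes a zero of $P$ as a value.* Choose $w^*\in\Delta$ and then the least $j$ for which $Z_j(w^*)$ is a zero of $P$. The function $1/P[Z_{j-1},Z_j]$ is analytic at $w^*$, even if $Z_{j-1}(w^*)=\infty$.

On a small punctured disc about $w^*$, the functions $Z_0,\dots,Z_{j+1}$ are finite and avoid the zeros of $P$. The denominators in (2) therefore do not vanish, and the rescaled iterates converge there to the $Z_i$. The zero $Z_j(w^*)$ has multiplicity less than $m$. The induction hypothesis for the rescaled polynomials, together with (6), proves the statement.

*Suppose that $X$ omits $0$ and $a$.* Then $X/(X-a)=e^\phi$ with $\phi$ entire, $\phi(0)=0$ and $\phi'(0)=a$. By (7), the functions $e^{\phi(s)},e^{\phi(\lambda s)},e^{\phi(\lambda^2s)}$ satisfy a nontrivial polynomial relation.

Borel's theorem [12, Chapter VII] says that if a sum of zero-free entire functions vanishes identically, then two of them have a constant ratio. Differentiating the logarithm of this ratio at $0$ gives a nontrivial integer relation among $1,\lambda,\lambda^2$. So $\lambda$ is a real quadratic unit greater than $1$, whence $\lambda\ge(1+\sqrt5)/2$. Then $\lambda^m=\lambda+1\le\lambda^2$, and $m=2$.

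For $P=z(z-a)$, the Secant map is multiplication in the coordinate $z/(z-a)$. Hence $\phi(\lambda^2s)=\phi(\lambda s)+\phi(s)$, which forces $\phi(s)=as$. On a small disc where $\operatorname{Re}(as(w))<0$, the $Z_j$ are finite and tend to the simple zero $0$. Lemma 2.1, applied at a fixed large $j$, and (6) finish the proof. ∎

## 4. Secant Iteration

We first describe a family of orbits that is about to meet a critical point. The constant $\kappa$ is chosen in Lemma 4.2, and $W$ is large in terms of $\kappa$. Put
$$A=14\log N,\qquad \Pi_0=\{0<\operatorname{Re}w<4W,\ |\operatorname{Im}w|<4W\}.$$
For a zero $\xi$, let $\Omega(v)$ be the component of level $v$ that contains $\xi$.

**Definition 4.1.** A *window* consists of a zero $\xi$, a branch $z$, and meromorphic functions $X_n$ on $D(0,W)$ satisfying (2), with these properties.

1. $\Omega:=\Omega(A)$ lies in a disc $D(a,r)$ with $\nu(a,r)\le N$. For $v>0$, $\Omega(v)$ has more than $N^{1/3}$ zeros.
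2. $z$ is univalent on $\Pi_0$, $f(z(w))=e^w$, and $z(w)\in\partial\Omega(\operatorname{Re}w)$. As $w\to0$, $z(w)$ tends to a critical point $z_*$ of $f$.
3. For $j=0,1$ we have $X_j=z\circ w_j$ on $D(0,W)$, with $|w_j(0)-2W|\le4$ and $|w_j'-1|\le0.01$. Also $\operatorname{Re}(w_0-w_1)\ge0.3$.
4. There is $J\le7W$ such that $X_n=z\circ w_n$ near $t=0$ for $n\le J+1$. At $t=0$, these $w_n$ are at distance at least $\kappa W/2$ from $\partial\Pi_0$, satisfy $|w_n'-1|\le0.01$, and have steps $w_{n-1}-w_n$ within $0.01$ of $[0.31,1.39]$. Finally $|w_J(0)|\le2\kappa W$.

This definition does not involve $p$.

**Lemma 4.2.** *If $\kappa$ is small enough, then in every window some $X_n$ with $n\le J+1$ takes the value $\infty$, or a zero of $f$, on $D(0,W/2)$.*

*Proof.* Suppose not, and put $q_n=f(X_n)/f(X_{n-1})$. By (2),
$$(X_{n+1}-X_n)(1-q_n)=q_n(X_n-X_{n-1}).$$
Since $X_1-X_0$ has no zeros, induction shows that $q_1,\dots,q_J$ omit $0,1,\infty$ on $D(0,W/2)$. Schottky's theorem gives $|\log|q_n||\le C$ on $D(0,W/4)$, and so $|(\log q_n)''|\le C/W^2$ on $D(0,W/8)$.

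The function $w_J=w_0+\sum_{n\le J}\log q_n$ thus extends to $D(0,W/8)$, with $|w_J''|\le C_1/W$. Here $C_1\ge1$ is independent of $\kappa$ and $W$. Take $\kappa=1/(100C_1)$. Then $|w_J'-1|\le0.11$ on $D(0,10\kappa W)$. So $w_J$ is univalent there, and its image contains $D(w_J(0),8\kappa W)$, which contains $0$.

Now $X_J\circ w_J^{-1}$ continues $z$ analytically to $w=0$. Differentiating $f(z(w))=e^w$ gives $f'(z_*)z'(0)=1$, a contradiction. ∎

The next lemma turns this event into a landing on a zero with polynomial control. It also fixes $p$. Write $g(z)=f(z)/(z-\xi)$.

**Lemma 4.3.** *(Landing) There are $p$ and $C$ with the following property. In every window with $N$ large there are $1\le n\le J+2$ and a disc $D(t_0,2\sigma)\subset D(0,W)$, with $\sigma\ge N^{-C}$, on which:*

*(a) $X_0,\dots,X_n$ take values in $\Omega$, $X_n$ is $p$-valent, and $\xi'=X_n(t_0)$ is a zero of $f$;*

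*(b) $|f(X_j)|\ge N^{-C}$ for $j<n$, and $|f(X_n)|\le|f(X_{n-1})|/2$;*

*(c) either $\xi'=\xi$, or $X_n$ omits $\xi$ and $g\circ X_n$ is $p$-valent.*

*Proof.* It suffices to show that every sequence of windows with $N\to\infty$ has a subsequence on which the conclusion holds with fixed $p$ and $C$. We pass to subsequences freely and omit their index. In particular $J$ is constant. Convergence is locally uniform, and constants may depend on the subsequence and on the compact set considered.

*Step 1: sizes.* Let $\delta=\operatorname{diam}\Omega$ and $G=|g(X_0(0))|$, and put
$$y_n=\frac1{X_n-\xi},\qquad Y_n=\frac{y_n-y_0(0)}{y_1(0)-y_0(0)},\qquad Q_n=\frac{g(X_n)}{g(X_{n-1})}.$$
Direct substitution in (2) gives
$$Y_{n+1}=Y_n+(Y_n-Y_{n-1})\frac{Q_n}{1-Q_n}.\tag{8}$$
By Lemma 2.2, $f$ is $N^C/\delta$-Lipschitz on $\Omega$, and $|g|\le N^C/\delta$ and $|g'|\le N^C/\delta^2$ there. The values of $f$ at $\xi,X_0(0),X_1(0)$ are at least $1$ apart. Consequently
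$$\delta G,\quad\delta|y_0(0)|,\quad\delta|y_1(0)-y_0(0)|\quad\text{lie in }[N^{-C},N^C].\tag{9}$$

We need a sharper upper bound for $G$. Let $\delta'$ be the diameter of $\Omega(\operatorname{Re}w_0(0))$. This component has at least two zeros and has $X_0(0)$ on its boundary. The disc $D(\xi,R)$ with $R=c\delta/N^2$ lies in $\Omega$. If $\delta'\le R/2$, Schwarz's lemma with two zeros gives $1\le Ce^A(\delta'/R)^2$. In either case $\delta'\ge cRe^{-A/2}$. Since $|X_0(0)-\xi|\ge c\delta'/N^2$,
$$G\le CN^4e^{A/2}/\delta.\tag{10}$$

*Step 2: removing the zeros outside $\Omega$.* Fix a smooth function $\chi:[0,1]\to[0,1]$ equal to $1$ on $[0,1/2]$ and to $0$ near $1$. Put $\Psi=\chi(e^{-A}|f|)/g$ on $\Omega$ and $\Psi=0$ on the rest of the sphere.

Away from its poles, $|\bar\partial\Psi|\le CN^2e^{-A}$. Subtracting the Cauchy transform of this smooth density gives a rational function $\Phi$, whose poles are the zeros of $g$ in $\Omega$, with $|\Phi-\Psi|\le CN^2\delta e^{-A}$. By (10),
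$$G|\Phi-\Psi|\le CN^6e^{-A/2}=C/N.\tag{11}$$
Also $G|\Psi|\le C/N$ outside $\Omega\cap\{|f|\le e^A/2\}$.

*Step 3: an induction.* Consider the following assertion on $D(0,W)$.

> $(\mathrm P_n)$ The functions $Y_{n-1},Y_n$ converge to analytic functions whose difference has no zeros. For $j<n$, the function $g(X_j)/G$ converges to a zero-free analytic function, and $X_j$ eventually maps each compact set into $\Omega$.

We have $Y_j=Y\circ w_j$ for $j=0,1$, where $Y$ is an affine function of $1/(z-\xi)$. It is univalent on $\Pi_0$ and takes the values $0,1$ at $w_0(0),w_1(0)$. So it converges to a univalent function. Koebe's theorem also gives
$$|z'/(z-\xi)|\le4/\operatorname{dist}(w,\partial\Pi_0).$$
These facts imply $(\mathrm P_1)$. With property 4 of a window, they show for $1\le n\le J+1$ that $|Y_n'(0)|\ge c$ and $1/5\le|Q_n(0)|\le4/5$.

Assume $(\mathrm P_n)$ with $n\le J+1$, and define the meromorphic function
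$$F_n=\Phi(X_n)\,g(X_{n-1}).$$
By (11), $F_n=\Psi(X_n)g(X_{n-1})+o(1)$. Step 2 therefore shows that
$$X_n\in\Omega\ \text{ and }\ F_n=1/Q_n+o(1)\quad\text{wherever }F_n\text{ is bounded away from }0.\tag{12}$$

On $\Omega$, the variable $y=1/(z-\xi)$ satisfies $|dz/dy|\le\delta^2$. Hence $\Psi/\delta$ is an $N^C$-Lipschitz function of $\delta y$ with values in the sphere. By (9) and $(\mathrm P_n)$, the function $\Psi(X_n)g(X_{n-1})$ is spherically $N^C$-Lipschitz on compact sets.

If the sequence $F_n$ is normal, let $F$ be a limit. Then $5/4\le|F(0)|\le5$, so $F$ is not identically $0$, $1$ or $\infty$. Otherwise Zalcman's lemma [18] gives points $t'$ converging in $D(0,W)$ and radii $\sigma_0\to0$ such that $F_n(t'+\sigma_0\tau)$ converges to a nonconstant meromorphic function $F(\tau)$ on $\mathbb C$. The Lipschitz bound forces $\sigma_0\ge N^{-C}$. In the normal case put $t'=0$ and $\sigma_0=1$. In both cases we now work in the variable $\tau$.

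*Step 4: $F$ has no zeros.* Suppose that it has a zero of order $\mu$. Surround it by a small circle $\Gamma$, with no other zero or pole on or inside $\Gamma$. By (12), $X_n(\Gamma)\subset\Omega$, and $g(X_n)$ has winding number $-\mu$ along $\Gamma$.

The curve $X_n(\Gamma)$ does not wind around zeros of $g$ outside $\Omega$, since $\Omega$ is simply connected. The function $F_n$ has no pole inside $\Gamma$, so there $X_n$ takes no zero of $g$ in $\Omega$ as a value. If $X_n$ has $k$ poles inside $\Gamma$, the curve therefore winds $-k$ times around each such zero.

Thus $\mu=(m-1)k$, where $m>N^{1/3}$ is the number of zeros of $f$ in $\Omega$. This is impossible as $N\to\infty$.

*Step 5: the three possibilities.* Suppose first that $F$ has a pole. On a small fixed disc about it, $X_n\in\Omega$ and $g(X_n)/G$ converges to a nonconstant analytic function with a zero. By Hurwitz's theorem, $g(X_n)$ has bounded valence there and vanishes at a point tending to the center. The function $X_n$ omits $\xi$ and has bounded valence, since $Y_n$ has a nonconstant analytic limit on $D(0,W)$. This gives (a) and the second alternative in (c).

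Suppose next that $F$ takes the value $1$. By (8) and (12), on a small fixed disc $X_n\in\Omega$, $Q_n$ is close to $1$, and $1/Y_{n+1}$ converges to a nonconstant analytic function with a zero. So $X_{n+1}$ has bounded valence there and takes the value $\xi$. Shrink the disc about this point by a factor $N^{-C}$. Schwarz's lemma for $1/Y_{n+1}$ and (9) then give $X_{n+1}\in D(\xi,c\delta/N^2)\subset\Omega$. This gives (a) and the first alternative in (c), with $n+1$ in place of $n$.

In both cases the earlier iterates satisfy $|f(X_j)|=|g(X_j)|/|y_j|\ge N^{-C}$ by (9). Since $|f|\le N^{14}$ on $\Omega$, another shrinking by $N^{-C}$ and Schwarz's lemma give the rest of (b).

Finally suppose that $F$ omits $0,1,\infty$. By Picard's theorem we are in the normal case, and (8) and (12) imply $(\mathrm P_{n+1})$. If this happened for all $n\le J+1$, then $X_0,\dots,X_{J+1}$ would avoid $\infty$ and the zeros of $f$ on $D(0,W/2)$. This contradicts Lemma 4.2. ∎

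We next lead a fan to a window. Take a fan at $a$ of radius $r$ and index at most $N$. By Lemma 2.4 there is $c_1\le1/2$ such that $x_0$ maps an open subset of $D(0,1/2)$ properly onto $D(a,c_1r)$, with at most $C_2$ critical values, and $|x_0'|\le Cr$ there.

Let $v_0$ be the largest level whose component about $a$ lies in $D(a,c_1r)$. Every higher component contains a continuum from $a$ to the boundary of this disc. Apply Lemma 2.2(a) to these continua and let the level decrease to $v_0$. It follows that the component of level $v_0$ has diameter at least $cr/N^2$. Also $e^{v_0}\le M(a,r)$. Put $v_1=v_0-A$, and call the component of level $v_1$ about $a$ the *top component*.

For a zero $\xi$ in the top component, the sets $\Omega(v)$ form its *chain*. A *split* is a level $v_*<v_1$ at which the number of zeros in the chain drops. There two components, the *children*, meet at a critical point $z_*$. The *size* of the split is their total number of zeros.

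Put $E=N^{1/4}$ and write $f(z_*)=e^{w_*}$. The split is *exposed* if a branch of $f(z(w))=e^w$ is analytic on
$$\Pi=\{v_*<\operatorname{Re}w<v_1,\ |\operatorname{Im}(w-w_*)|<E\}$$
and tends to $z_*$ as $w\to w_*$. Such a branch satisfies $z(w)\in\partial\Omega(\operatorname{Re}w)$. The first split of a chain is always exposed. Set $L=4W(C_2+2)$.

**Lemma 4.4.** *(Crossing) Let $N$ be large. Suppose that either $v_1-L\le v_*\le v_1$, or $v_*$ is an exposed split of size greater than $N^{1/3}$ in a chain with at most $4\log N$ splits. Then there is a move, with loss $N^C$ and time scale $CN$, to one of the following:*

*(i) a final family;*

*(ii) a fan of index at most $C$;*

*(iii) a fan at $\xi$ whose radius $r'$ satisfies $D(\xi,200r')\subset\Omega(v_*)$.*

*Proof.* Suppose first that $v_*\ge v_1-L$. Lemma 2.2 and Schwarz's lemma give $D(\xi,R)\subset\Omega(v_*)$ with $R=cre^{v_*-v_0}/N^4\ge rN^{-C}$. Choose $t_0\in D(0,1/2)$ with $x_0(t_0)=\xi$. Lemma 2.6, with $\sigma=1/4$ and $\Lambda=N^C$, gives (i) or (iii) at time $0$.

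Now let $V=v_1-v_*>L$. Multiply $f$ by a constant so that $w_*=0$.

*Regularity in $\Pi$.* Let $\Sigma$ consist of $V$ and the splits in $[0,V)$. For $w\in\Pi$ put
$$\ell=\max\{\operatorname{dist}(w,\partial\Pi),\ \operatorname{dist}(\operatorname{Re}w,\Sigma)\},$$
and let $m\in(N^{1/3},N]$ be the number of zeros in $\Omega(\operatorname{Re}w)$. We claim that
$$|\eta-1/m|\le C\min(1/\ell,\,N/\ell^2)\quad\text{on }D(w,\ell/2).\tag{13}$$

Between consecutive levels of $\Sigma$, the branch $z$ extends to the whole vertical strip. It has period $2\pi im$ and is injective modulo this period. Since $E<\pi m$ at every level, $z$ is also univalent on $\Pi$.

If $\ell\le\pi m$, then $z$ is univalent on $D(w,\ell)$, and Koebe's bound $|\eta|\le8/\ell$ proves (13). Let $\ell>\pi m$. The function $\eta$ has mean $1/m$ over a period, because the level curve has turning number one. Koebe's bound gives $|\eta|\le4/m$ at distance $m$ from the edges of the strip. Its Fourier series then gives $|\eta-1/m|\le Cm^{-1}e^{-\ell/(2m)}\le Cm/\ell^2$ on $D(w,\ell/2)$. This proves (13).

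So a point with large $\ell$ is regular, with $\theta$ given by (13) and $\theta'\le C/\ell^2$. Consider points with real parts $0.3$ apart in the region
$$|\operatorname{Im}w|\le E/2,\qquad\kappa W/2\le\operatorname{Re}w\le V-W.$$
Summing over the at most $4\log N+1$ levels of $\Sigma$, we obtain
$$\sum\theta_j\le C\log^2N,\qquad\sum\theta_j'\le\frac C{\kappa W}+\frac{C\log N}E,\qquad \theta_j\le \frac C{\kappa W}.\tag{14}$$
The constants here are independent of $\kappa$, $W$ and $p$. The last two bounds are below $\varepsilon$ when $W$, and then $N$, are large.

*Construction of a window.* Consider the disjoint rectangles
$$\{w\in\Pi:\ |\operatorname{Re}w-(V-4Wj)|<2W\},\qquad1\le j\le C_2+1.$$
The image of one of them under $z$ contains no critical value of the proper map $x_0$. On this rectangle, $x_0(t(\omega))=z(\omega)$ has a univalent solution $t(\omega)\in D(0,1/2)$. Lemma 2.2 on $\Omega(v_0)$ gives $|z'|=|f/f'|\ge rN^{-C}$ there, so $|t'|\ge N^{-C}$. Cauchy's estimate gives $|bf'(x_0)|\le2\varepsilon$.

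Let $\omega$ be within $W$ of the vertical midline of the rectangle, with $|\operatorname{Im}\omega|\le E/3$. By Lemma 3.1, (14) and induction, its orbit moves left through the region above. Its total vertical displacement is $O(\log^2N)$, which is less than $E/6$.

The height at which the polygon through this orbit crosses $\operatorname{Re}w=2W$ is continuous in $\omega$. So there is $\omega_0$ on the midline, with $|\operatorname{Im}\omega_0|\le E/4$, whose polygon passes through $2W$. Choose $n_0$ with $|w_{n_0}(\omega_0)-2W|\le2$, and put
$$X_n(\tau)=x_{n_0+n}(t(\omega_0+\tau)),\qquad|\tau|<W.$$
Let $J$ be the first $n$ for which the central orbit has real part at most $\kappa W$. Then $J\le7W$. On this last stretch $\sum\theta_j\le C\log(1/\kappa)$, so its vertical displacement is much less than $\kappa W$. Lemma 3.1 now gives all the properties of a window.

*The move.* Apply Lemma 4.3, and write $\delta=\operatorname{diam}\Omega(A)$. On the resulting disc, $1/f[X_{n-1},X_n]$ is analytic and bounded by $N^C\delta$. With $R=c\delta e^{-A}/N^2$, the disc $D(\xi',R)$ lies in a component of level $0$. Lemma 2.6, with $\Lambda=N^C$, gives a final family or a fan at $\xi'$ of radius $r'\le R/200$. If it is a fan and $\xi'=\xi$, we have (iii).

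If it is a fan and $\xi'\ne\xi$, let $r_1$ be the maximum of $|X_n-\xi'|$ on the concentric parameter disc of radius $\sigma$. By Lemma 2.4, $X_n$ covers $D(\xi',cr_1)$. Hence this disc omits $\xi$, and $g$ is $p$-valent on it. On half of this disc, $|z-\xi|$ varies by a factor at most $3$. Lemma 2.4 applied to $g$ therefore gives $\nu(\xi',cr_1/200)\le C$. Schwarz's lemma gives $r'\le r_1\sigma'/\sigma\le cr_1/200$, so we have (ii).

It remains to check the intermediate iterates. For $k\le n_0$, the point $x_k$ lies on $\partial\Omega(v)$ with $v\le v_0-0.3k$. The at most $J+2$ later iterates and $\xi'$ lie in $\Omega(A)$, and $v_0-A=V\ge0.3(n_0-1)$. With $n_1=n_0+n$, Lemma 2.2(b) gives
$$|x_k-\xi'|\le Cre^{-ck/N}\quad(k\le n_1),\qquad r'\le\delta\le Cre^{-cn_1/N}.$$
The denominators in (2) do not vanish, by Lemma 4.3(a) and (b). ∎

Earlier splits can prevent a later one from being exposed. The following choice of chain avoids this difficulty.

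**Lemma 4.5.** *Let $N$ be large, and let the top component have more than $\sqrt N$ zeros. Then it contains a zero whose chain has at most $4\log N$ splits, and has an exposed split of size greater than $\sqrt N$ that is followed by at most two splits of size greater than $\sqrt N$.*

*Proof.* Measure length on a level curve by $\arg f$, so that a curve around $m$ zeros is a circle of length $2\pi m$. Between splits, Newton paths identify these circles isometrically. At a split, two points $P_1,P_2$ of the circle meet at the critical point. Each of the two arcs between them closes up, at a *junction*, to the circle of a child.

Mark the junction of each chosen child, and carry the marks down along Newton paths. If $P_1$ or $P_2$ is at distance at least $E$ from all marks, the open arc of length $2E$ about it continues upward to level $v_1$. The split is then exposed.

Call a split *decisive* if it is the first in the chain whose smaller child has at most $\sqrt N$ zeros. At the decisive split and afterwards, we always choose the smaller child. Before it, we keep the marks covered by at most two arcs, called *shadows*, whose total length increases by at most $2E$ at each split. Initially there are no shadows. The count of splits below keeps their total length less than $\sqrt N$. At a split before the decisive one there are two cases.

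1. Both $P_1$ and $P_2$ are within $E$ of a shadow. Lengthen the shadows to contain them. They cannot lie in the same shadow, because both arcs between them are longer than $2\pi\sqrt N$. So there were two shadows, and each child needs only one, about its junction. Choose the smaller child.
2. Otherwise the split is exposed. Give each child one shadow about its junction, made from its parts of any shadows containing $P_1$ or $P_2$. Every other shadow passes to just one child. Choose the smaller child unless it has three shadows. In that event choose the other child, which has one.

Case 1 requires two shadows and leaves one, so it never occurs twice in succession. The same holds for the choice of a larger child. Every other choice at least halves the number of zeros. Hence there are at most $2\log_2N+1\le4\log N$ splits.

Finally, consider the decisive split and the two before it, as far as they exist. Either the first split of the chain is among them, or one of the two preceding splits is in case 2. So one of them is exposed. All splits up to the decisive one have size greater than $\sqrt N$, and no later split does. ∎

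We can now state the main theorem. As usual, the method stops if it lands exactly on a zero, and the estimates refer to the terms that are computed.

**Theorem 4.6.** *(Convergence without a condition number) There is an absolute constant $C$ with the following property. Let $f\not\equiv0$ be analytic near $\overline{D(a,100\rho)}$, with $f(a)=0$ and $\nu(a,\rho)\le N$. Let $b$ be analytic on $D(a,\rho)$, with $|b|\le\rho/M(a,\rho)$.*

*Then there are a zero $\zeta\in D(a,\rho)$ and a disc $B\subset D(a,\rho)$ of radius $N^{-C}\rho$ such that, for every $x_0\in B$ and $x_1=x_0-b(x_0)f(x_0)$, the Secant iterates are defined, stay in $D(a,\rho)$, and satisfy*
$$|x_n-\zeta|\le\rho N^Ce^{-n/(CN)}.$$

*Proof.* Assume first that $f$ is a generic polynomial. We claim that, for large $N$, a fan of index at most $N$ leads in at most four moves to a final family or to a fan of index at most $C\sqrt N$. Each move has loss $N^C$ and time scale $CN$.

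If the top component has at most $\sqrt N$ zeros, use Lemma 4.4 with $v_*=v_1$, and then Lemma 2.3. Otherwise take the zero $\xi$ and the exposed split of Lemma 4.5, and apply Lemma 4.4. Outcomes (i) and (ii) prove the claim.

In outcome (iii), the new fan has index at most $N'=CN$ by Lemma 2.3. Repeat the construction with $N'$ in place of $N$, keeping the zero $\xi$. The new top component belongs to the same chain and lies below the split just crossed. If it has at most $\sqrt N$ zeros, finish as before. Otherwise the first split below it is exposed and has size greater than $\sqrt N\ge N'^{1/3}$, so Lemma 4.4 applies again. The index remains at most $N'$, since every component in the chain has at most $N$ zeros. By Lemma 4.5, at most two such further crossings are needed. This proves the claim.

Choose $N_0$ so large that the claim holds and $C\sqrt N\le N^{2/3}$ for $N\ge N_0$. Repeat until we reach a final family or a fan of index at most $N_0$. This family is good with absolute constants, by Lemma 2.1 or Theorem 3.2. The product of the factors in (4) is at most
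$$\prod_{j\ge0}N^{C(2/3)^j}=N^{3C}.$$
Thus every fan of index at most $N$ is $(N^C,CN)$-good.

Apply Lemma 2.6 to $x_0(t)=a+t$, with $\sigma=\rho/2$, $R=\rho$ and $\Lambda=2$. This proves the theorem for generic polynomials, even with $|b|\le2\rho/M(a,\rho)$, and with all iterates in $D(a,\rho/100)$.

For general $f$, choose generic polynomials $f_k\to f$ uniformly on $\overline{D(a,100\rho)}$, with $f_k(a)=0$. The case just proved applies to $f_k$ for large $k$, with $2N$ in place of $N$. Along a subsequence the discs and the limit zeros converge. By Montel's theorem, so do the iterates, as analytic functions of $x_0$. The limits satisfy the required bounds, the formula for $x_1$, and
$$f[x_{n-1},x_n](x_n-x_{n+1})=f(x_n).$$
As long as $f(x_n)\ne0$, the divided difference is nonzero. So the limits are the Secant iterates of $f$. ∎

**Corollary 4.7.** *There is an absolute constant $C$ with the following property. Let $f$ be a polynomial of degree $d\ge2$ with all zeros in the closed unit disc, and start Secant method from the pair $(10,x)$.*

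*(a) For every zero $a$ and every $0<\rho\le1$, the disc $D(a,\rho)$ contains a disc of radius $\rho d^{-C}$ of points $x$ from which the method converges to a zero in $D(a,\rho)$. For $0<\epsilon<1$, the error is at most $\epsilon$ after $Cd\log(d/\epsilon)$ steps.*

*(b) The grid $D(0,2)\cap d^{-C}(\mathbb Z+i\mathbb Z)$, which has $O(d^{2C})$ points, contains an $x$ from which the method converges to a zero at this rate. A uniformly random $x\in D(0,2)$ does so with probability at least $d^{-2C}/4$.*

*Proof.* Take $f$ monic, and put $x_0=x$ and $b(x)=1/f[10,x]$. On $D(a,\rho)$ we have
$$|b|\le\frac{12}{9^d-3^d}\le3^{1-d}\le\frac{\rho}{M(a,\rho)}.$$
Theorem 4.6 with $N=d\log100$ gives (a). Taking $\rho=1$ gives (b). ∎

## 5. Concluding Discussions

For finding one zero of a complex polynomial, Secant method has a guarantee of the same kind as Newton method: polynomially many universal starts and polynomially many steps, whatever the conditioning.

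The invariant $\gamma$ now enters only through the time at which the local theory takes over. If the limit $\zeta$ in Corollary 4.7 is simple, Lemma 2.1 applies after $O(d\log(d+\gamma(f,\zeta)))$ steps. From then on the convergence has order at least $(1+\sqrt5)/2$.

The exponent $C$ comes from the normal family arguments in Theorem 3.2 and Lemma 4.3, and we have not estimated it. The second alternative of Lemma 4.3(c) may lead to a zero other than the one aimed at. For this reason, among others, we do not prove that every zero attracts a disc of radius $d^{-C}$. That question, and the case of systems of equations, are not settled here.
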